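\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}\newcommand{\one}{\mathbf{1}}
\newcommand{\vphi}{\bm{\phi}}\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vchi}{\bm{\chi}}\newcommand{\vxi}{\bm{\xi}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\eye}{\mathbf{I}}
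\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}\newcommand{\Th}{\bm{\Theta}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Mean-Square Analysis of Scalar and Single-Bit Diffusion Over Distributed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the transient, steady-state and tracking relations that Sayin and Kozat obtained for compressive diffusion. Given the past, the local updates are independent, so the weighted energy of the network is the energy of its mean plus a sum of local variances. This one identity covers both scalar and single-bit messages. For scalar diffusion it yields the known recursion exactly. For single-bit diffusion it yields the known recursion with an explicit remainder, for all step sizes and filter lengths. The remainder is zero under the Gaussian hypothesis of the original derivation, and an example shows that it cannot be omitted in general. As a supplement, we prove that omitting it changes the learning curve by $O(M^{-1/2})$ over $O(M)$ iterations, when the filter length is $M$ and the step sizes are of order $1/M$.
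\end{abstract}

\begin{IEEEkeywords}
Adaptive networks, compressive diffusion, sign algorithm, mean-square analysis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{odes} that observe a common parameter can estimate it better by cooperating. In the diffusion implementation, each node runs an adaptive filter and averages its estimate with those of its neighbors \cite{lopes}. This requires a full parameter vector on every link at every iteration. Compressive diffusion \cite{letter,sk} sends only one random projection, or one sign bit, from which the neighbors rebuild the estimate with a second adaptive filter.

The main result of Sayin and Kozat \cite{sk} is a weighted-energy recursion for these coupled filters, together with the learning curves and the steady-state and tracking formulas that follow from it. They derive the scalar and single-bit cases separately. For the latter, they partition the weighting matrix, expand the energy term by term, and evaluate the nonlinear terms through two lemmas and a corollary based on Price's theorem \cite{price}. Block Kronecker products and selection matrices then reassemble the terms.

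Several later works analyze other ways of saving communication. In \cite{arablouei}, a node hears only some of its neighbors. In \cite{harrane}, nodes exchange selected entries of their estimates and gradients. In \cite{carpentiero,gan}, error bounds are proved for unbiased random compressors, a class that excludes the sign message. We know of no shorter derivation of the relations of \cite{sk}.

Our tools are classical for a single filter. In \cite{feuer}, Gaussian fourth moments give the covariance recursion of the least-mean-square (LMS) algorithm. In \cite{mathews}, the sign algorithm is analyzed by conditioning on the weight error. In \cite{booton}, a nonlinearity is replaced by its least-squares gain. In this paper, we take the conditional mean and covariance of each local update \emph{before} expanding the network energy. The cross terms between nodes, which account for most of the work in \cite{sk}, then need no evaluation.

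The contributions are the following: 1) we derive the relations of \cite{sk} from one identity, for any number of nodes, using only moments of a scalar Gaussian variable; 2) we compute and bound the term that the single-bit recursion neglects; 3) we reduce the performance curves to a $2N\times2N$ recursion for $N$ nodes; 4) we give conditions under which the neglected term is provably harmless on a finite horizon.

Sections II and III present the model and the identity. Sections IV and V treat scalar and single-bit diffusion, and Section VI treats the steady state and tracking. With Appendix A, these form the complete proof. Section VII and Appendix B are a supplement on long filters, on which that proof does not depend. Section VIII concludes.

{\bf Notation:} All data are real. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rms{\vx}=(E\|\vx\|^2)^{1/2}$, and $\|\vx\|_{\Sig}^2=\vx^T\Sig\vx$ for any symmetric $\Sig$. Blocks $\vx_k$ and $\Sig_{kl}$ have sizes $M$ and $M\times M$. The all-ones vector is $\one$, and $\otimes$ is the Kronecker product. The operators $E_t$ and $\Cov_t$ condition on all data before time $t$. We set $\sign(0)=1$, and $\vz/\|\vz\|=\mathbf{0}$ for $\vz=\mathbf{0}$. Equation numbers of \cite{sk} refer to its February 2014 arXiv version.

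\section{Distributed Network and Compressive Diffusion}
Node $i\in\{1,\ldots,N\}$ observes $\vw_{o,t}\in\mathbb{R}^M$ through
\[
d_{i,t}=\vu_{i,t}^T\vw_{o,t}+v_{i,t},\qquad \vw_{o,t+1}=\vw_{o,t}+\vq_t .
\]
It keeps a local estimate $\vphi_{i,t}$, of which its neighbors hold a reconstruction $\va_{i,t}$. The model analyzed in \cite[Sec.~IV]{sk} is
\begin{align*}
\vw_{i,t}&=\gamma_{ii}\vphi_{i,t}+\textstyle\sum_{j\ne i}\gamma_{ij}\va_{j,t},\\
\vphi_{i,t+1}&=\vw_{i,t}+\mu_i\vu_{i,t}\,(d_{i,t}-\vu_{i,t}^T\vw_{i,t}),\\
\va_{i,t+1}&=\va_{i,t}+\eta_i\vc_{i,t}\,h\big(\vc_{i,t}^T(\vphi_{i,t}-\va_{i,t})\big).
\end{align*}
Here $\mu_i,\eta_i>0$, and the rows of $\Gam=[\gamma_{ij}]$ sum to one. Scalar diffusion uses $h(x)=x$ and single-bit diffusion uses $h(x)=\sign(x)$.

We adopt the statistical setting of \cite{sk}. The regressors $\vu_{i,t}$ and projections $\vc_{i,t}$ are zero-mean Gaussian, with nonzero covariances $\sigma_{u,i}^2\eye_M$ and $\sigma_{c,i}^2\eye_M$. The noise $v_{i,t}$ has mean zero and variance $\sigma_{v,i}^2$. The increment $\vq_t$ has mean zero and covariance $\mQ$. All these variables are mutually independent, and the initial values are deterministic. The stationary case is $\mQ=\mathbf{0}$, so tracking will need no separate argument.

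\section{Global Model}
We stack the deviations as
\[
\vpsi_t=\one_{2N}\otimes\vw_{o,t}-\col\{\vphi_{1,t},\ldots,\vphi_{N,t},\va_{1,t},\ldots,\va_{N,t}\}.
\]
Let $\Gam_D$ be the diagonal part of $\Gam$ and $\Gam_C=\Gam-\Gam_D$. Following \cite{sk}, put $\mX=\bar{\mX}\otimes\eye_M$ and $\mZ=\bar{\mZ}\otimes\eye_M$, where
\[
\bar{\mX}=\begin{bmatrix}\Gam_D&\Gam_C\\ \mathbf{0}&\eye_N\end{bmatrix},\qquad
\bar{\mZ}=\begin{bmatrix}\Gam_D&\Gam_C\\ -\eye_N&\eye_N\end{bmatrix},
\]
and let $\vz_t=\mZ\vpsi_t$. For $k=i\le N$, set $\vy_{k,t}=\vu_{i,t}$, $\lambda_k=\sigma_{u,i}^2$ and $h_k(x)=x$. For $k=N+i$, set $\vy_{k,t}=\vc_{i,t}$, $\lambda_k=\sigma_{c,i}^2$, $h_k=h$, $\mu_k=\eta_i$ and $v_{k,t}=0$. Since $\Gam\one=\one$, the model becomes
\begin{gather}
\vpsi_{t+1}=\mX\vpsi_t-\vg_t+\one\otimes\vq_t,\label{eq:global}\\
\vg_{k,t}=\mu_k\vy_{k,t}h_k(\epsilon_{k,t}),\qquad
\epsilon_{k,t}=\vy_{k,t}^T\vz_{k,t}+v_{k,t}.\nonumber
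\end{gather}
We call $k$ a \emph{linear block} or a \emph{sign block} according to $h_k$. The next lemma contains all the moments that we need.

\medskip\noindent
{\bf Lemma 1:} {\em Let $\vy\sim\mathcal{N}(\mathbf{0},\lambda\eye_M)$, let $\vz$ be fixed, and let $v$ be independent of $\vy$ with mean zero and variance $\sigma^2$.

(a) The vector $\vy(\vy^T\vz+v)$ has mean $\vm=\lambda\vz$ and covariance $\vm\vm^T+(\|\vm\|^2+\lambda\sigma^2)\eye_M$.

(b) The vector $\vy\,\sign(\vy^T\vz)$ has mean $\vm=\sqrt{2\lambda/\pi}\,\vz/\|\vz\|$ and covariance $\lambda\eye_M-\vm\vm^T$.}

{\em Proof:} See Appendix A. \hfill$\square$
\medskip

Fix a symmetric $\Sig$ and let $\vm_t=E_t[\vg_t]$. For both types of block, Lemma 1 gives
\[
\Tr\big(\Sig_{kk}\Cov_t(\vg_{k,t})\big)=\|\vm_{k,t}\|_{\mS_k}^2+b_k\Tr(\Sig_{kk}),
\]
where, with $\kappa_k=\mu_k\sqrt{2\lambda_k/\pi}$,
\[
\renewcommand{\arraystretch}{1.3}
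\begin{array}{c|c|c}
&\text{linear block}&\text{sign block}\\ \hline
\vm_{k,t}&\mu_k\lambda_k\vz_{k,t}&\kappa_k\vz_{k,t}/\|\vz_{k,t}\|\\
\mS_k&\Sig_{kk}+\Tr(\Sig_{kk})\eye_M&-\Sig_{kk}\\
b_k&\mu_k^2\lambda_kE[v_{k,t}^2]&\mu_k^2\lambda_k
\end{array}
\]
Any square-integrable $\vx$ satisfies $E\|\vx\|_{\Sig}^2=\|E\vx\|_{\Sig}^2+\Tr(\Sig\,\Cov(\vx))$. Given the past, $\vg_{1,t},\ldots,\vg_{2N,t},\vq_t$ are independent, so they have no cross-covariances. Hence \eqref{eq:global} yields
\begin{equation}\label{eq:key}
E_t\|\vpsi_{t+1}\|_{\Sig}^2=\|\mX\vpsi_t-\vm_t\|_{\Sig}^2+\|\vm_t\|_{\mS}^2+\Tr(\mB\Sig),
\end{equation}
where $\mS=\diag\{\mS_k\}$ and $\mB=\diag\{b_k\}\otimes\eye_M+\one\one^T\otimes\mQ$.

For scalar gains $\theta_k$, write $\Th=\diag\{\theta_k\}\otimes\eye_M$ and $\mA=\mX-\Th\mZ$. If $\Th\vz_t$ is put in place of $\vm_t$, the two quadratic terms on the right of \eqref{eq:key} add up to $\|\vpsi_t\|_{\cF(\Sig)}^2$, where $\cF$ is the linear map
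\begin{equation}\label{eq:F}
\cF(\Sig)=\mA^T\Sig\mA+\mZ^T\Th\mS\Th\mZ .
\end{equation}
It remains to choose the gains, which we do in the next two sections.

\section{Scalar Diffusion with Gaussian Regressors}
Here every block is linear, so $\vm_t=\Th\vz_t$ with $\theta_k=\mu_k\lambda_k$. Taking the expectation of \eqref{eq:key} proves the first recursion.

\medskip\noindent
{\bf Theorem 1:} {\em For scalar diffusion and every symmetric $\Sig$,}
\begin{equation}\label{eq:scalar}
E\|\vpsi_{t+1}\|_{\Sig}^2=E\|\vpsi_t\|_{\cF(\Sig)}^2+\Tr(\mB\Sig).
\end{equation}

\noindent
{\bf Remark 4.1:} To compare with \cite{sk}, multiply out \eqref{eq:F}:
\begin{align}
\cF(\Sig)={}&\mX^T\Sig\mX-\mZ^T\Th\Sig\mX-\mX^T\Sig\Th\mZ\nonumber\\
&+\mZ^T\Th(\Sig+\mS)\Th\mZ.\label{eq:expanded}
\end{align}
In the notation of \cite{sk}, $\Th=\mathbf{D}\bm{\Lambda}$. The diagonal blocks of $\Sig+\mS$ are $2\Sig_{kk}+\Tr(\Sig_{kk})\eye_M$, so $\bm{\Lambda}(\Sig+\mS)\bm{\Lambda}$ is the fourth-moment matrix computed there. Thus \eqref{eq:expanded} is \cite[(30)]{sk}, and $\mathbf{F}$ in \cite[(37)]{sk} is the matrix of $\cF$ in the coordinates $\bm{\sigma}=\mathrm{bvec}\{\Sig\}$. Also, $\Tr(\mB\Sig)$ is the quantity $(\mathbf{b}+\bm{\rho})^T\bm{\sigma}$ of that paper. So \eqref{eq:scalar} is \cite[(36)]{sk} for $\mQ=\mathbf{0}$ and \cite[(71)]{sk} in general.

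\section{Single-Bit Diffusion with Gaussian Regressors}
The blocks $k\le N$ remain linear and keep their gains. For $k>N$, the error $\epsilon_{k,t}$ is $\mathcal{N}(0,\lambda_k\|\vz_{k,t}\|^2)$ given the past. Therefore
\[
E|\epsilon_{k,t}|=\sqrt{2\lambda_k/\pi}\,E\|\vz_{k,t}\|,\qquad
E[\epsilon_{k,t}^2]=\lambda_kE\|\vz_{k,t}\|^2 .
\]
We take the gain used in \cite{sk}, and we measure the spread of $\|\vz_{k,t}\|$ by a number $\nu_{k,t}\in[0,1]$:
\begin{align}
\theta_{k,t}&=\mu_k\lambda_k\frac{E|\epsilon_{k,t}|}{E[\epsilon_{k,t}^2]}
=\kappa_k\frac{E\|\vz_{k,t}\|}{E\|\vz_{k,t}\|^2},\label{eq:gain}\\
\nu_{k,t}^2&=1-\frac{\pi}{2}\frac{(E|\epsilon_{k,t}|)^2}{E[\epsilon_{k,t}^2]}
=1-\frac{(E\|\vz_{k,t}\|)^2}{E\|\vz_{k,t}\|^2}.\label{eq:nu}
\end{align}
Both are set to zero if $\vz_{k,t}=\mathbf{0}$ almost surely. These gains define $\Th_t$, $\mA_t$ and $\cF_t$. Let $\nu_t=\max_{k>N}\nu_{k,t}$ and $\kappa^2=\sum_{k>N}\kappa_k^2$.

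The residual $\vr_t=\vm_t-\Th_t\vz_t$ is zero on the linear blocks. On a sign block, $\vm_{k,t}$ is parallel to $\vz_{k,t}$, so
\begin{equation}\label{eq:res}
E\|\vr_{k,t}\|^2\le E\big(\kappa_k-\theta_{k,t}\|\vz_{k,t}\|\big)^2=\kappa_k^2\nu_{k,t}^2 .
\end{equation}
Hence $\rms{\vr_t}\le\kappa\nu_t\le\kappa$. Now substitute $\vm_t=\Th_t\vz_t+\vr_t$ in \eqref{eq:key} and take expectations. The terms that contain $\vr_t$ are
\[
\Delta_t(\Sig)=E\big[\vr_t^T\Sig(\vr_t-2\mA_t\vpsi_t)+\vr_t^T\mS(\vm_t+\Th_t\vz_t)\big].
\]
Only sign blocks enter the second product. On these, $\|\mS_k\|\le\|\Sig\|$, $\|\vm_{k,t}\|\le\kappa_k$ and $\rms{\theta_{k,t}\vz_{k,t}}\le\kappa_k$. The Cauchy--Schwarz inequality now completes the proof of the second recursion.

\medskip\noindent
{\bf Theorem 2:} {\em For single-bit diffusion and every symmetric $\Sig$,
\begin{gather}
E\|\vpsi_{t+1}\|_{\Sig}^2=E\|\vpsi_t\|_{\cF_t(\Sig)}^2+\Tr(\mB\Sig)+\Delta_t(\Sig),\label{eq:bit}\\
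|\Delta_t(\Sig)|\le\nu_t\,\kappa\,\|\Sig\|\,\big(2\rms{\mA_t\vpsi_t}+3\kappa\big).\label{eq:bound}
\end{gather}
In particular, if the errors $\epsilon_{k,t}$, $k>N$, are Gaussian, then $\nu_t=0$ by \eqref{eq:nu}, and $\Delta_t=0$.}

\medskip\noindent
{\bf Remark 5.1:} In the notation of \cite{sk}, $\Th_t=\mathbf{D}\bm{\Lambda}\underline{\bm{\Omega}}_t$. The last $N$ diagonal blocks of $\Sig+\mS$ are now zero, which is the effect of the matrix $\tilde{\Sig}$ there. Hence \eqref{eq:expanded} is \cite[(51)]{sk}, and \eqref{eq:bit} with $\Delta_t=0$ is the recursion \cite[(50), (58)--(60), (71)]{sk}.\footnote{The vectorized form in \cite{sk} has two misprints. The definitions of $\mathbf{K}_1$ and $\mathbf{K}_2$ are interchanged, and the factor $\one\one^T$ in $\mathbf{b}_2$ should be the identity. Its equations (50) and (51) are unaffected.}

\medskip\noindent
{\bf Remark 5.2:} The condition $\nu_t=0$ adds nothing to the hypotheses of \cite{sk}. There, small step sizes and long filters are invoked in order to apply Price's theorem, which treats $\epsilon_{k,t}$ as Gaussian (see \cite{naffouri} for this convention). Indeed, \cite[(64)]{sk} says precisely that $\nu_t=0$. Treating the deviations as constants also gives $\nu_t=0$. Either hypothesis is an idealization, and \eqref{eq:bit}--\eqref{eq:bound} hold without it.

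\medskip\noindent
{\bf Remark 5.3:} Put $\Sig^{(t)}=\Sig$ and $\Sig^{(s)}=\cF_s(\Sig^{(s+1)})$ for $s<t$. Applying \eqref{eq:bit} $t$ times gives the learning curve
\[
E\|\vpsi_t\|_{\Sig}^2=\|\vpsi_0\|_{\Sig^{(0)}}^2+\sum_{s=1}^{t}\big[\Tr(\mB\Sig^{(s)})+\Delta_{s-1}(\Sig^{(s)})\big].
\]
It also covers scalar diffusion, with $\cF_s=\cF$ and $\Delta_s=0$. When the remainders vanish, this is \cite[(38), (61)]{sk}, and its successive differences are \cite[(39), (63)]{sk}.

\section{Steady-State and Tracking Performance}
As in \cite{sk}, suppose that a steady state exists, so that $E[\vpsi_t\vpsi_t^T]$ and the gains converge. Suppose also that $\mathrm{id}-\cF_\infty$ is invertible on symmetric matrices. Apply \eqref{eq:scalar} or \eqref{eq:bit} with the weight $\Sig^\star=(\mathrm{id}-\cF_\infty)^{-1}(\Sig)$ and let $t\to\infty$. The remainder converges because every other term does, and we obtain the following.

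\medskip\noindent
{\bf Corollary 1:} {\em Under these assumptions,
\begin{equation}\label{eq:steady}
\lim_{t\to\infty}E\|\vpsi_t\|_{\Sig}^2=\Tr(\mB\Sig^\star)+\lim_{t\to\infty}\Delta_t(\Sig^\star).
\end{equation}
The last term is absent for scalar diffusion. For single-bit diffusion it is bounded through \eqref{eq:bound}, and it is zero if $\nu_t\to0$.}
\medskip

In the coordinates of \cite{sk}, $\Tr(\mB\Sig^\star)=(\mathbf{b}+\bm{\rho})^T(\eye-\mathbf{F}_\infty)^{-1}\bm{\sigma}$. This is the tracking formula \cite[(72)]{sk}, and for $\mQ=\mathbf{0}$ it gives the steady-state formulas \cite[(67), (68)]{sk}. Since $\Sig$ is arbitrary, the mean-square deviation and the excess mean-square error are covered for both orders of adaptation and combination.

This completes the proof of the relations of \cite{sk}. We next look more closely at the remainder.

\section{Long Filters}
We first show that the remainder cannot be omitted from Theorem 2, however long the filter and however small the step sizes.

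\medskip\noindent
{\bf Example:} Let $\vw_{o,t}=\mathbf{0}$, $\vpsi_0=\mathbf{0}$ and $\sigma_{u,i}=\sigma_{c,i}=1$, with Gaussian noise of positive variance. For $k=N+i$,
\[
\vpsi_{k,1}=-\eta_i\vc_{i,0},\qquad \vz_{k,1}=\mu_iv_{i,0}\vu_{i,0}-\eta_i\vc_{i,0}.
\]
Put $W=\eta_i^2+\mu_i^2v_{i,0}^2$. Given $v_{i,0}$, these vectors are jointly Gaussian, $\vz_{k,1}$ has covariance $W\eye_M$, and $E[\vpsi_{k,1}\mid\vz_{k,1},v_{i,0}]=\eta_i^2\vz_{k,1}/W$. With $L=\kappa_k\eta_i^2E\|\vc_{i,0}\|$, it follows that
\[
E[\vpsi_{k,1}^T\vm_{k,1}]=L\,E[W^{-1/2}],\quad
\theta_{k,1}E[\vpsi_{k,1}^T\vz_{k,1}]=L\,\frac{E[W^{1/2}]}{E[W]}.
\]
These are the two sides of \cite[(44)]{sk} when $\Sig$ projects onto block $k$, and $\Delta_1(\Sig)$ is $-2$ times their difference. By Jensen's inequality, the first is larger than $L\,(E[W])^{-1/2}$ and the second is smaller. Their ratio depends only on $\mu_i\sigma_{v,i}/\eta_i$.

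The initialization $\va_{i,0}=\zeta\one$ of \cite{sk} gives the same two values as $\zeta\to0$. The reason is that $\vphi_{i,1}$ is isotropic and independent of $\vpsi_{k,1}$, so that $\vpsi_{k,1}$ enters only through the law of its norm.
\medskip

The predicted learning curve can nevertheless be accurate. Every performance measure in \cite[Tables I and II]{sk} has a weight of the form $\bar{\Sig}\otimes\eye_M$. It therefore equals $\Tr(\bar{\Sig}\mR_t)$, where $[\mR_t]_{kl}=E[\vpsi_{k,t}^T\vpsi_{l,t}]$. For such weights, $\mS_k=\beta_k\bar{\Sigma}_{kk}\eye_M$, with $\beta_k=M+1$ on linear blocks and $\beta_k=-1$ on sign blocks. Without its remainder, the recursion thus reduces to
\begin{align}
\hat{\mR}_{t+1}={}&\bar{\mA}_t\hat{\mR}_t\bar{\mA}_t^T+\diag\{\beta_k\hat\theta_{k,t}^2\rho_{k,t}^2+Mb_k\}\nonumber\\
&+\Tr(\mQ)\one\one^T,\qquad\hat{\mR}_0=\mR_0,\label{eq:small}
\end{align}
where $\bar{\mA}_t=\bar{\mX}-\diag\{\hat\theta_{k,t}\}\bar{\mZ}$ and $\rho_{k,t}^2=[\bar{\mZ}\hat{\mR}_t\bar{\mZ}^T]_{kk}$. On linear blocks, $\hat\theta_{k,t}=\mu_k\lambda_k$. On sign blocks, the Gaussian evaluation \cite[(64)]{sk} gives $\hat\theta_{k,t}=\kappa_k/\rho_{k,t}$, which we read as zero if $\rho_{k,t}=0$.

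\medskip\noindent
{\bf Remark 7.1:} The matrices in \eqref{eq:small} have order $2N$, while $\mathbf{F}$ has order $(2MN)^2$. For $N=20$ and $M=10$, these orders are $40$ and $160000$. The recursion also supplies each node's error variance, so the further approximation of these variances by their average \cite[(65)]{sk} is unnecessary.
\medskip

For scalar diffusion, $\hat{\mR}_t=\mR_t$ by Theorem 1. For single-bit diffusion, the next lemma makes no assumption on the distribution of the errors.

\medskip\noindent
{\bf Lemma 2:} {\em Let $K\ge1$ and $\gamma_{ij}\ge0$. Suppose that $\|\vpsi_0\|\le K$ and that, for all $i$ and $t$,
\begin{gather*}
\mu_i\sigma_{u,i}^2\le\frac KM,\qquad \frac1{KM}\le\eta_i\sigma_{c,i}\le\frac KM,\\
E[v_{i,t}^4]\le K\sigma_{u,i}^4,\qquad \|\mQ\|+E\|\vq_t\|^4\le\frac K{M^2}.
\end{gather*}
There is a constant $C$, depending only on $N$ and $K$, such that for $M\ge C$ and $1\le t\le KM$,}
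\[
\|\mR_t-\hat{\mR}_t\|\le C/\sqrt M,\qquad \nu_t\le C/\sqrt t .
\]

{\em Proof:} See Appendix B. \hfill$\square$

\section{Conclusion}
The mean-square theory of scalar and single-bit diffusion follows from the single conditional identity \eqref{eq:key}. The scalar recursion is exact. The single-bit recursion has a remainder governed by the spread of the reconstruction distances $\|\vphi_{i,t}-\va_{i,t}\|$. The remainder vanishes under the hypothesis of \cite{sk}, and under the scaling of Lemma 2 its effect is small over $O(M)$ iterations. Like \cite{sk}, we assume the existence of a steady state when we evaluate it. We do not claim that Lemma 2 extends to infinite time.

\appendices
\section{Proof of Lemma 1}
The law of $\vy$ is invariant under orthogonal maps, so we may take $\vz=\|\vz\|\mathbf{e}_1$, where $\mathbf{e}_1$ is the first coordinate vector. The coordinates $y_j$ are independent $\mathcal{N}(0,\lambda)$ variables.

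(a) The mean is $\|\vz\|E[y_1\vy]=\lambda\vz$. The second moment is
\[
\|\vz\|^2E[y_1^2\vy\vy^T]+\lambda\sigma^2\eye=\lambda^2\|\vz\|^2\diag\{3,1,\ldots,1\}+\lambda\sigma^2\eye .
\]
This equals $2\vm\vm^T+(\|\vm\|^2+\lambda\sigma^2)\eye$, and we subtract $\vm\vm^T$.

(b) The mean is $E[\vy\,\sign(y_1)]=E|y_1|\,\mathbf{e}_1=\sqrt{2\lambda/\pi}\,\mathbf{e}_1$ if $\vz\ne\mathbf{0}$, and zero otherwise. Since $\sign^2=1$, the second moment is $E[\vy\vy^T]=\lambda\eye$. \hfill$\square$

\section{Proof of Lemma 2}
We build a process that obeys \eqref{eq:small} exactly, show that its inner products concentrate, and compare it with $\vpsi_t$. Describing a high-dimensional learning rule by inner products is a known method; see \cite{saad,benarous}, and \cite{xiao} for coordinatewise sign descent. Driving both processes by the same noise follows the coupling method of \cite{sznitman}. Throughout, $t\le KM$, and the positive constants $c,C$ depend only on $N$ and $K$.

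\emph{1) Comparison process.} Let $\vchi_0=\vpsi_0$, $\hz_t=\mZ\vchi_t$, and
\[
\vchi_{t+1}=\vx_t+\vn_t,\quad \vx_t=(\bar{\mA}_t\otimes\eye_M)\vchi_t,\quad \vn_{k,t}=\vq_t-\vxi_{k,t},
\]
where
\[
\vxi_{k,t}=\begin{cases}\mu_k\vy_{k,t}(\vy_{k,t}^T\hz_{k,t}+v_{k,t})-\theta_k\hz_{k,t},&k\le N,\\ \vg_{k,t}-\vm_{k,t},&k>N.\end{cases}
\]
Given the past, the $\vxi_{k,t}$ and $\vq_t$ are independent and centered. By Lemma 1, $E_t\|\vxi_{k,t}\|^2$ equals $(M+1)\theta_k^2\|\hz_{k,t}\|^2+Mb_k$ for $k\le N$, and $Mb_k-\|\vm_{k,t}\|^2$ for $k>N$.

For $k>N$ we have $\|\vm_{k,t}\|=\hat\theta_{k,t}\rho_{k,t}$ almost surely. This is immediate at $t=0$. For $t\ge1$, both sides equal $\kappa_k$, for two reasons. First, the three terms of \eqref{eq:small} are positive semidefinite by induction, so $\rho_{k,t}^2\ge Mb_k-\kappa_k^2>0$. Second, $\vz_{k,t}$ is $\pm\mu_k\vy_{k,t-1}$ plus a vector independent of $\vy_{k,t-1}$, so it is almost surely nonzero.

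Let $[\mG_t]_{kl}=\vchi_{k,t}^T\vchi_{l,t}$. Then
\begin{equation}\label{eq:G}
E_t[\mG_{t+1}]=\bar{\mA}_t\mG_t\bar{\mA}_t^T+\diag\{E_t\|\vxi_{k,t}\|^2\}+\Tr(\mQ)\one\one^T .
\end{equation}
By induction, $E[\mG_t]=\hat{\mR}_t$ and $\rms{\hz_{k,t}}=\rho_{k,t}$.

Put $H_t=1+\|\vchi_t\|^2$. We use Lemma 1, the hypotheses, and the Gaussian bounds $E\|\vy\|^8\le C\lambda^4M^4$ and $E(\vy^T\vz)^8\le C\lambda^4\|\vz\|^8$. With the Cauchy--Schwarz inequality, they give
\begin{equation}\label{eq:mom}
\|\Cov_t(\vn_{k,t})\|\le\frac{CH_t}{M^2},\qquad E_t\|\vn_{k,t}\|^4\le\frac{CH_t^2}{M^2}.
\end{equation}

\emph{2) Size of the gains.} Let $f_t=1+\max_kE\|\vchi_{k,t}\|^2$. The matrix $\bar{\mX}$ is stochastic. Each drift term $\hat\theta_{k,t}\hz_{k,t}$ has $L^2$ norm at most $C\sqrt{f_t}/M$, and $E\|\vn_{k,t}\|^2\le Cf_t/M$. Since the noise is centered, $f_{t+1}\le(1+C/M)f_t$, and so $f_t\le C$.

Fix $k>N$ and unroll $\hz_{k,t}$ over the last $s\le t$ steps, using powers of $\bar{\mX}$. The drift terms contribute at most $Cs/M$ in $L^2$. The lower right block of $\bar{\mZ}\bar{\mX}^j$ is $\eye-\sum_{l=0}^{j-1}\Gam_D^l\Gam_C$, which has unit diagonal. Hence each of $\vxi_{k,t-s},\ldots,\vxi_{k,t-1}$ appears with coefficient $-1$. These vectors are orthogonal in $L^2$ to each other and to all other non-drift terms, and each has mean square at least $Mb_k-\kappa_k^2\ge c/M$. Therefore
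\[
\rho_{k,t}\ge c\sqrt{s/M}-Cs/M .
\]
Take $s=\min\{t,\lfloor c'M\rfloor\}$ with a small constant $c'$ and $M\ge1/c'$. This gives $\rho_{k,t}\ge c\sqrt{t/M}$.

Put $\alpha_t=(tM)^{-1/2}$. For $t\ge1$, all gains $\hat\theta_{k,t}$ are then at most $C\alpha_t$, and so is $1/M$. Moreover, $\sum_{1\le t\le KM}\alpha_t\le2\sqrt K$.

\emph{3) Concentration.} Let $V_t$ be the largest variance of an entry of $\mG_t$, so that $V_0=0$. For $t\ge1$, the absolute row sums of $\bar{\mA}_t$ are at most $1+C\alpha_t$. The random part of the diagonal term in \eqref{eq:G} is linear in $\mG_t$, with coefficients of size at most $C/M$. Thus each entry of \eqref{eq:G} has variance at most $(1+C\alpha_t)V_t$.

Given the past, the random part of $[\mG_{t+1}]_{kl}$ is
\[
\vx_{k,t}^T\vn_{l,t}+\vx_{l,t}^T\vn_{k,t}+\vn_{k,t}^T\vn_{l,t}.
\]
We have $\|\vx_t\|^2\le CH_t$, where at $t=0$ we use $\|\hat\theta_{k,0}\hz_{k,0}\|\le\kappa_k$ for $k>N$. By \eqref{eq:mom}, the conditional variance is at most $CH_t^2/M^2$. Since $H_t=1+\Tr(\mG_t)$, we also have $E[H_t^2]\le C(1+V_t)$. The law of total variance now gives $V_1\le C/M^2$ and
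\[
V_{t+1}\le(1+C\alpha_t)V_t+C/M^2 .
\]
Hence $V_t\le Ct/M^2$. For $k>N$ and $t\ge1$, it follows that
\begin{equation}\label{eq:conc}
\big\|\,\|\hz_{k,t}\|-\rho_{k,t}\big\|_{L^2}
\le\frac{\big\|\,\|\hz_{k,t}\|^2-\rho_{k,t}^2\big\|_{L^2}}{\rho_{k,t}}\le\frac C{\sqrt M}.
\end{equation}

\emph{4) Comparison.} Let $\delta_t=\max_k\rms{\vpsi_{k,t}-\vchi_{k,t}}$. By construction, $\delta_0=\delta_1=0$. For $k\le N$,
\[
\vpsi_{k,t+1}-\vchi_{k,t+1}=(\eye-\mu_k\vy_{k,t}\vy_{k,t}^T)(\vz_{k,t}-\hz_{k,t}).
\]
Row $k$ of $\bar{\mZ}$ is a probability vector. By Lemma 1(a), the mean square is therefore at most $[(1-\theta_k)^2+(M+1)\theta_k^2]\delta_t^2\le(1+C/M)\delta_t^2$.

For $k>N$ and $t\ge1$, the noise cancels, and the difference changes by $\hat\theta_{k,t}\hz_{k,t}-\vm_{k,t}$. Dropping the indices, we have $\vm=\hat\theta\rho\,\vz/\|\vz\|$, so
\begin{align*}
\|\vm-\hat\theta\hz\|&\le\hat\theta\big(\big|\rho-\|\vz\|\big|+\|\vz-\hz\|\big)\\
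&\le\hat\theta\big(\big|\rho-\|\hz\|\big|+2\|\vz-\hz\|\big).
\end{align*}
With \eqref{eq:conc} and $\rms{\vz-\hz}\le2\delta_t$, the two cases give
\[
\delta_{t+1}\le(1+C\alpha_t)\delta_t+C\alpha_t/\sqrt M .
\]
Thus $\delta_t\le C/\sqrt M$. Since $E[\mG_t]=\hat{\mR}_t$ and $f_t\le C$, the bound on $\mR_t-\hat{\mR}_t$ follows. Finally, by \eqref{eq:nu} and \eqref{eq:conc},
\[
\nu_{k,t}=\min_{\omega\in\mathbb{R}}\big\|1-\omega\|\vz_{k,t}\|\big\|_{L^2}
\le\frac{C/\sqrt M+2\delta_t}{\rho_{k,t}}\le\frac C{\sqrt t}.
\]
\hfill$\square$

\end{document}
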